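\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\Psdp}{\mathbf{P}}
\newcommand{\Pdes}{\mathbf{P}_{\!J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Co}{Co}

\title{\LARGE \bf A short proof of corrected guarantees for an adaptive\\
robust data-driven predictive controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\arraycolsep}{3pt}

\begin{abstract}
Sanchez, Fele and Limon proposed a predictive controller for polytopic linear
systems that combines offline vertex data with a rolling window of online data.
Assuming that each window identifies one model in the polytope, their main
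theorem asserts recursive feasibility, robust stability and, once the model
settles, optimality.

We give an elementary proof of a corrected theorem, under the same assumption
and with positive definite weights. Their semidefinite program has no minimizer,
so we allow an arbitrarily small tolerance. Recursive feasibility holds as
claimed, and each computed gain is robustly stabilizing. The receding-horizon
loop is locally exponentially stable if the window is long enough. The optimality
claim holds, up to the tolerance, for the design problem behind the semidefinite
program; the program itself guarantees its least certified cost bound.

For the semidefinite program this is less than the original statement, and two
examples show that the statement cannot be recovered. One has a divergent run for
every positive tolerance. In the other, the cost is at least nine times the
claimed minimum in the limit.
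\end{abstract}

\section{Introduction}
Direct data-driven control computes a feedback from measured trajectories, with
no separate identification step~\cite{depersis}. In the data informativity
framework~\cite{informativity}, the feedback must work for all systems that
explain the measurements. The matrix Finsler's lemma~\cite{finsler} is the usual
tool for turning this requirement into a linear matrix inequality (LMI).

Such LMIs combine well with the min-max predictive controller of Kothare,
Balakrishnan and Morari~\cite{kothare}, whose data-driven versions
include~\cite{nguyen,huliu}. Sanchez, Fele and Limon~\cite{sfl} added adaptation
for polytopic linear differential inclusions (LDI). Their semidefinite program
(SDP) bounds the cost for the model that fits a rolling window of data, and
requires Lyapunov decrease for the whole polytope. Their Theorem~1 assumes that
each window identifies one model in the polytope, and asserts that
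\textit{i)}~the SDP is recursively feasible, \textit{ii)}~the closed loop is
robustly stable, and \textit{iii)}~if the model is eventually constant, the loop
attains the least cost among the feasible stabilizing gains. Their proof, the
only one known to us, applies the matrix Finsler's lemma twice and moves back and
forth between the SDP and a design problem treated as equivalent to it.

Here we give a more elementary argument. One substitution removes the data from
both LMIs. Feasibility and the cost bound then take a few lines each, and
stability follows from a dimension count: with $n$ states and $m$ inputs, the
identified model changes at most $n+m$ times per window length.

We do not prove the theorem as printed, because it needs three corrections.
\begin{itemize}
\item The SDP never attains its infimum, so read literally the theorem is
vacuous. We use solutions that are optimal up to an arbitrarily small tolerance.
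\item The argument for \textit{ii)} in~\cite{sfl} shows that each gain is
robustly stabilizing when held fixed. The receding-horizon loop can nevertheless
diverge (Proposition~\ref{prop:unstable}). We prove the fixed-gain statement, and
also local exponential stability of the loop for long enough windows.
\item Claim \textit{iii)} holds for the design problem, up to the tolerance, but
fails for the SDP (Proposition~\ref{prop:cost}). For the SDP, the least cost has
to be replaced by the least certified bound on it.
\end{itemize}

Several ingredients are borrowed. Reusing the previous invariant ellipsoid comes
from~\cite{kothare}, and enlarging the cost bound after a model change comes
from~\cite{sfl}. Our two lemmas are full-rank counterparts of the results
of~\cite{finsler}, proved directly. The tolerance is handled as in relaxed
dynamic programming~\cite{grune}, and the stability estimate is an average
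dwell-time argument~\cite{hespanha}. Dwell-time conditions are imposed in the
online data-driven schemes of~\cite{rotulo,eising}, and~\cite{eising} has a
related bound of $n+m$ steps on mode detection. In our setting the average dwell
time follows from the assumption on the window. The scheme of~\cite{xie} achieves
exponential stability with a different program, whose terminal cost is fixed in
advance.

\textit{Paper organization:} Section~\ref{sec:prelim} fixes the setting.
Sections~\ref{sec:offline} and~\ref{sec:online} treat the offline and online
LMIs. The theorem is proved in Section~\ref{sec:main}.
Section~\ref{sec:examples} gives the counterexamples, on which the proof does not
depend, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We write a system as $Z=[A\ B]$. The plant is the LDI
\begin{equation}\label{eq:ldi}
x_{k+1}\in\{Ax_k+Bu_k : [A\ B]\in\Omega\},
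\end{equation}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, and $\Omega$ is the convex hull
of finitely many unknown vertices $Z^v$. The constraint sets are
$\mathcal{X}=\{x:W_xx\le \mathbf{1}\}$ and
$\mathcal{U}=\{u:W_uu\le \mathbf{1}\}$.

Put $d=n+m$ and $|x|_P^2=x^TPx$. The stage cost is $\ell(x,u)=|x|_Q^2+|u|_R^2$,
and $\ell_k=\ell(x_k,u_k)$. We take $Q,R\succ0$, as in the numerical example
of~\cite{sfl}. For a gain $K$, let $F_Z=A+BK$ and
\[
J(x,K,Z)=\sum_{j\ge0}\ell\bigl(F_Z^jx,KF_Z^jx\bigr).
\]

\subsection{Offline and online data}
A dataset is a pair $(X_+,Y)$. The columns of $Y$ are samples
$w_j=(x_j,u_j)\in\mathbb{R}^d$, and those of $X_+$ are the successor states. The
systems consistent with it form the set $\Sigma=\{Z:X_+=ZY\}$. If nonempty, this
set is a singleton exactly when $Y$ has full row rank.

Each vertex has an offline dataset $(X_+^v,Y^v)$ with $Z^v\in\Sigma^v$. The
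online dataset at time $k\ge0$ holds the $T$ samples $w_{k-T},\dots,w_{k-1}$ and
their successors, and its consistent set is $\Sigma_k^o$.

To a dataset we attach the matrix $D=[X_+^T\ \ {-Y^T}\ \ 0]^T$, padded with zeros
to the size of the LMI in which it appears. Both lemmas below rest on one
substitution: for $Z\in\Sigma$,
\begin{equation}\label{eq:subst}
D^T(\xi,\;Z^T\xi+e,\;\ast)=-Y^Te .
\end{equation}

\section{Offline data and robust stabilization}\label{sec:offline}
The decision variables are $H\succ0$ and $L=KH$. Robustness is imposed
in~\cite[(8)]{sfl} by asking, for each $v$ and some $\epsilon^v>0$, that
\begin{equation}\label{eq:off}
\begin{bmatrix}
H&0&0&0\\ 0&-H&-L^T&0\\ 0&-L&0&L\\ 0&0&L^T&H
\end{bmatrix}+\epsilon^vD^v(D^v)^T\succ0 .
\end{equation}
The constraints at the state $x$ are imposed in~\cite[(17)]{sfl} by
\begin{equation}\label{eq:con}
\begin{bmatrix}1&g\\ g^T&H\end{bmatrix}\succ0,
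\quad\text{that is,}\quad gH^{-1}g^T<1,
\end{equation}
for $g=x^T$ and for every row $g$ of $W_xH$ and of $W_uL$.

\begin{definition}
The pair $(K,H)$ is \emph{admissible at $x$} if it satisfies \eqref{eq:off} and
\eqref{eq:con}. We then also call $K$ admissible at $x$.
\end{definition}

These are the feasible stabilizing gains of~\cite{sfl}.

\begin{lemma}\label{lem:off}
The inequalities \eqref{eq:off} hold for some $\epsilon^v>0$ if and only if every
$Y^v$ has full row rank and
\begin{equation}\label{eq:contract}
F_Z^TH^{-1}F_Z\prec H^{-1}\quad\text{for all }Z\in\Omega .
\end{equation}
It suffices to check \eqref{eq:contract} at the vertices.
\end{lemma}
\begin{proof}
Let $Z=Z^v$ and $E=[I\ K^T]^T$, so that $F_Z=ZE$. Evaluate the quadratic form of
\eqref{eq:off} at $(\xi,Z^T\xi+e,\zeta)$ and minimize over $\zeta$. By
\eqref{eq:subst}, the result is
\[
|\xi|_H^2-|F_Z^T\xi+E^Te|_H^2+\epsilon^v|(Y^v)^Te|^2 .
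\]
If this form is positive definite, then $Y^v$ has full row rank (take $\xi=0$)
and $F_ZHF_Z^T\prec H$ (take $e=0$). Conversely, these two conditions make it
positive definite for large $\epsilon^v$. Finally, $F_ZHF_Z^T\prec H$ and the
inequality in \eqref{eq:contract} both say that $\|H^{-1/2}F_ZH^{1/2}\|<1$, which
is a convex condition on $Z$.
\end{proof}

If $(K,H)$ is admissible at some state, then scaling \eqref{eq:off} and
\eqref{eq:con} shows that
\begin{equation}\label{eq:scale}
|y|_{H^{-1}}^2<t\le1\ \Longrightarrow\ (K,tH)\text{ is admissible at }y .
\end{equation}

\section{Online data and the cost bound}\label{sec:online}
Let $D^o$ be the matrix of the online dataset, and put $\Lambda=[H\ L^T]^T$ and
$\Phi=[HQ^{1/2}\ \ L^TR^{1/2}]^T$. The cost is bounded in~\cite[(15a)]{sfl}
through
\begin{equation}\label{eq:on}
\begin{bmatrix}
H&0&0&0\\ 0&0&\Lambda&0\\ 0&\Lambda^T&H&\Phi^T\\ 0&0&\Phi&\gamma I
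\end{bmatrix}+\epsilon^oD^o(D^o)^T\succeq0,
\end{equation}
with $\gamma,\epsilon^o>0$. The companion condition~\cite[(15b)]{sfl} is the
lower right corner of \eqref{eq:on}, so it can be dropped.

\begin{lemma}\label{lem:on}
Let $Z$ be the only system consistent with the online data. Then \eqref{eq:on}
holds for some $\epsilon^o>0$ if and only if $P=\gamma H^{-1}$ satisfies
\begin{equation}\label{eq:lyap}
P-F_Z^TPF_Z\succ Q+K^TRK .
\end{equation}
In that case $J(x,K,Z)\le|x|_P^2$ for all $x$.
\end{lemma}
\begin{proof}
At $(\xi,Z^T\xi+e,H^{-1}y,\omega)$, the form of \eqref{eq:on} equals
\begin{multline*}
|y|_{H^{-1}}^2+\bigl(|\xi|_H^2+2\xi^TF_Zy\bigr)
+\bigl(\gamma|\omega|^2+2\omega^T\Phi H^{-1}y\bigr)\\
+\bigl(\epsilon^o|Y^Te|^2+2e^TEy\bigr),
\end{multline*}
where $YY^T\succ0$. Minimizing the brackets over $\xi,\omega,e$ leaves
\[
\frac{|y|_P^2-|F_Zy|_P^2-\ell(y,Ky)}{\gamma}
-\frac{|Ey|^2_{(YY^T)^{-1}}}{\epsilon^o}.
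\]
The second numerator is positive definite in $y$. So the difference is positive
semidefinite for some $\epsilon^o$ exactly when the first numerator is positive
definite. The bound on $J$ follows by summing \eqref{eq:lyap} along $F_Z^jx$.
\end{proof}

\section{Guarantees for the adaptive controller}\label{sec:main}
The following is Assumption~2 of~\cite{sfl}.

\begin{assumption}\label{ass}
For every $k\ge0$, $\Sigma_k^o=\{Z_k\}$ with $Z_k\in\Co(\bigcup_v\Sigma^v)$.
\end{assumption}

At time $k$ we consider two programs. Both minimize $\gamma$ over the triples
$(K,H,\gamma)$ with $(K,H)$ admissible at $x_k$, subject to
\[
\Psdp:\ \eqref{eq:on},\qquad\qquad \Pdes:\ J(x_k,K,Z_k)\le\gamma .
\]
Program $\Psdp$ is the SDP~\cite[(18)]{sfl}. Program $\Pdes$ is the design
problem~\cite[(16)]{sfl}, with its robustness and constraint conditions in LMI
form. By Lemma~\ref{lem:on} and \eqref{eq:con}, a triple feasible for $\Psdp$ is
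feasible for $\Pdes$.

If either program is feasible, Lemma~\ref{lem:off} gives $\Sigma^v=\{Z^v\}$, and
hence $Z_k\in\Omega$. It also gives the common Lyapunov function required by
Assumption~1 of~\cite{sfl}, which we therefore need not impose.

By the two lemmas, the feasible triples of $\Psdp$ form an open set, so $\Psdp$
has no minimizer. For the program in use, let $\gamma_k^*$ be the infimum at time
$k$, and fix $\delta\in[0,1)$.

\begin{definition}
A \emph{$\delta$-solution} at time $k$ is a feasible triple $(K_k,H_k,\gamma_k)$
with $\gamma_k\le\gamma_k^*+\delta\,\ell(x_k,K_kx_k)$.
\end{definition}

A feasible program has $\delta$-solutions for every $\delta>0$, because
$x_k\neq0$: otherwise all later samples would vanish, against
Assumption~\ref{ass}. The case $\delta=0$ covers exact minimizers of $\Pdes$ when
they exist.

The stability statement uses constants that do not depend on $T$ or on the online
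data. Fix a pair $(\bar K,\bar H)$ admissible at the origin. By
\eqref{eq:contract} and compactness, there is $\bar\gamma$ such that $\bar K$ and
$\bar P=\bar\gamma\bar H^{-1}$ satisfy \eqref{eq:lyap} for all $Z\in\Omega$.
Choose $c>1$ such that
\begin{equation}\label{eq:c}
\max\{|x|_{\bar P}^2,\ |Ax+Bu|_{\bar P}^2\}\le c(1-\delta)\,\ell(x,u)
\end{equation}
for all $x$, $u$ and $[A\ B]\in\Omega$. Put $\rho=c^d(1-1/c)^{T-d}$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, and let the program in use, $\Psdp$ or $\Pdes$, be
feasible at time $0$. Apply $u_k=K_kx_k$, with $K_k$ taken from any
$\delta$-solution. Then the following hold along every such run of
\eqref{eq:ldi}.

\textit{i)} The program is feasible at all times, $x_k\in\mathcal{X}$ and
$u_k\in\mathcal{U}$.

\textit{ii)} Each $K_k$, held fixed, robustly stabilizes \eqref{eq:ldi}. If
$T>d(1+c\ln c)$, then $\rho<1$ and the receding-horizon loop is locally
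exponentially stable: whenever $|x_0|_{\bar P}^2<\bar\gamma/c^{d+1}$,
\[
|x_k|_{\bar P}^2\le c^{d+1}\rho^{\lfloor k/T\rfloor}|x_0|_{\bar P}^2
\quad\text{for all }k\ge0 .
\]

\textit{iii)} If $Z_k$ is constant for $k\ge\bar k$, then, with no restriction on
$T$ or on the size of $x_0$, we have $x_k\to0$ and
\[
\max\Bigl\{\sum_{j\ge k}\ell_j,\ J(x_k,K_k,Z_k)\Bigr\}
\le\frac{\gamma_k^*}{1-\delta}\quad\text{for }k\ge\bar k .
\]
For $\Pdes$, the value $\gamma_k^*$ is the infimum of $J(x_k,K,Z_k)$ over all
admissible gains. For $\Psdp$, it is the infimum of the bounds certified by
\eqref{eq:on}.
\end{thm}

\begin{proof}
\textit{i)} By \eqref{eq:contract}, $|x_{k+1}|_{H_k^{-1}}\le|x_k|_{H_k^{-1}}<1$,
so $(K_k,H_k)$ is admissible at $x_{k+1}$. By \eqref{eq:contract} again, it
satisfies \eqref{eq:lyap} for $Z_{k+1}$ once $\gamma$ is large. Hence both
programs are feasible at time $k+1$. Each entry of $W_xx_k$ and $W_uu_k$ has the
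form $gH_k^{-1}x_k$ with $g$ as in \eqref{eq:con}, so it is less than $1$ by the
Cauchy--Schwarz inequality.

We next record two inequalities. Since
$\ell_k\le J(x_k,K_k,Z_k)\le\gamma_k\le\gamma_k^*+\delta\ell_k$, we have
\begin{equation}\label{eq:low}
(1-\delta)\ell_k\le(1-\delta)\gamma_k\le\gamma_k^* .
\end{equation}
Call $k$ a \emph{switch} if $Z_{k+1}\ne Z_k$. If $k$ is not a switch, then
\begin{equation}\label{eq:dec}
\gamma_{k+1}^*\le\gamma_k-\ell_k\le\gamma_k^*-(1-\delta)\ell_k .
\end{equation}
Indeed, the new window contains $w_k$, so $x_{k+1}=Z_{k+1}w_k=Z_kw_k$. For
$\Pdes$, keep $(K_k,H_k)$: its cost $J$ drops by $\ell_k$. For $\Psdp$, keep
$K_k$ and $P=\gamma_kH_k^{-1}$: \eqref{eq:lyap} gives
$|x_{k+1}|_P^2<\gamma_k-\ell_k$, so by \eqref{eq:scale} the triple
$(K_k,tH_k,t\gamma_k)$ is feasible for $t=1-\ell_k/\gamma_k$.

\textit{ii)} The first claim is \eqref{eq:contract}. For the second, we count
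switches. At a switch $k$, the nonzero matrix $Z_{k+1}-Z_k$ annihilates the
shared samples $w_{k-T+1},\dots,w_{k-1}$. Together with $w_k$ these span
$\mathbb{R}^d$, so $w_k$ is outside their span. Among any $T$ consecutive times,
the samples taken at switches are therefore linearly independent, and there are
at most $d$ of them.

By \eqref{eq:scale}, the triple $(\bar K,t\bar H,t\bar\gamma)$ is feasible at
time $j$ whenever $|x_j|_{\bar P}^2<t\bar\gamma\le\bar\gamma$. Hence
\begin{equation}\label{eq:up}
|x_j|_{\bar P}^2<\bar\gamma\ \Longrightarrow\ \gamma_j^*\le|x_j|_{\bar P}^2 .
\end{equation}
Suppose that $\gamma_k^*<\bar\gamma/c$. Then \eqref{eq:c}, \eqref{eq:low} and
\eqref{eq:up} give
\begin{equation}\label{eq:chain}
\gamma_j^*\le|x_j|_{\bar P}^2\le c(1-\delta)\ell_k\le c\gamma_k^*,
\qquad j=k,\,k+1 .
\end{equation}
The case $j=k+1$ gives $\gamma_{k+1}^*\le c\gamma_k^*$. If $k$ is not a switch,
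the case $j=k$ and \eqref{eq:dec} give $\gamma_{k+1}^*\le(1-1/c)\gamma_k^*$. Over
$T$ steps these factors multiply to at most $\rho\le c^de^{-(T-d)/c}<1$, and over
fewer steps to at most $c^d$. Starting from \eqref{eq:up} at $j=0$, induction
yields
\[
\gamma_k^*\le c^d\rho^{\lfloor k/T\rfloor}|x_0|_{\bar P}^2<\bar\gamma/c
\]
for all $k$, and \eqref{eq:chain} gives the claim.

\textit{iii)} Summing \eqref{eq:dec} bounds $\sum_{j\ge k}\ell_j$, and then
$x_k\to0$ because $Q\succ0$. The bound on $J$ follows from \eqref{eq:low}.
\end{proof}

\begin{remark}
Without constraints, $\bar H$ and $\bar\gamma$ can be scaled up together, which
leaves $\bar P$ and $c$ unchanged. The estimate in \textit{ii)} then holds for
every $x_0$.
\end{remark}

\section{Counterexamples}\label{sec:examples}
We now show that, for $\Psdp$, the original claims \textit{ii)} and
\textit{iii)} fail. In both examples $m=n$, $Q=R=I$, $W_x=0$, $W_u=0$, and the
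offline data have full row rank. By the lemmas, $(K,\gamma P^{-1},\gamma)$ with
$P\succ0$ is feasible at $x$ exactly when $|x|_P^2<\gamma$, \eqref{eq:lyap} holds
for the online model, and $F_Z^TPF_Z\prec P$ at each vertex. In particular
$P\succ I$. We write $e_i$ for the unit vectors and $x^{(i)}$ for coordinates.

\subsection{Keeping the window informative}\label{sec:pe}
The runs must satisfy Assumption~\ref{ass} with their own data. As
in~\cite{rotulo}, we obtain excitation from small perturbations; here they stay
within the tolerance. Let $\delta>0$, and call a gain \emph{accurate} at time $k$
if it belongs to a feasible triple with $\gamma<\gamma_k^*+\delta|x_k|^2$.
Accurate gains give $\delta$-solutions, and form a nonempty open set if
$x_k\ne0$. The realized plants below have $B=I$, so perturbing an accurate gain
moves $x_{k+1}$ freely in a small ball. The states $x_{-T},\dots,x_0$ of the
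first window can be assigned at will.

We prescribe some state coordinates to be zero. The others are chosen one at a
time to be algebraically independent over $\mathbb{Q}$, which excludes only
countably many values at each choice.

If a window is consistent with a system $[A\ I]$, its matrix $Y$ has the same
rank as the matrix $C$ with columns $(x_j,x_{j+1})$. Now $\det CC^T$ is an
integer polynomial in the free coordinates. It is thus nonzero on our run,
provided it is nonzero on some sequence with the prescribed zeros. For $T\ge2n$,
take the $T$-periodic sequence whose period $x_0,\dots,x_{T-1}$ ends with
\begin{equation}\label{eq:witness}
0,\ e_{i_1},\ 0,\ e_{i_2},\ \dots,\ 0,\ e_{i_n}
\end{equation}
and is zero elsewhere, where $(i_1,\dots,i_n)$ is a permutation. In each of its
windows, the columns of $C$ include all unit vectors of $\mathbb{R}^{2n}$.

\subsection{Failure of stability}
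\begin{prop}\label{prop:unstable}
For every $T\ge8$ there is an LDI with $n=m=4$ with the following property. For
every $\delta\in(0,1)$, some run of $\delta$-solutions of $\Psdp$ satisfies
Assumption~\ref{ass} and has $|x_k|\to\infty$. Its initial state can be
arbitrarily small.
\end{prop}
\begin{proof}
Let $\lambda=1-1/(12T)$, $M^2=24T$ and $N=M(e_3e_1^T+e_4e_2^T)$. The three
vertices are
\[
Z^\theta=[\,\theta e_4e_3^T\ \ I\,]\quad(\theta=0,1),\qquad [\,N\ \ 0\,].
\]
Put $s=(x^{(1)},x^{(2)})$, $a_\theta=1+\theta/2$ and
$S_\theta=M^2\diag(a_\theta,1)$.

\textit{A lower bound on the value.} Let the online model be $Z^\theta$. For a
feasible triple, \eqref{eq:lyap} and $P\succ I$ give
\[
|y|_P^2\ge|y|^2+|Ky|^2+|\theta y^{(3)}e_4+Ky|^2
\ge|y|^2+\tfrac{\theta}{2}(y^{(3)})^2 .
\]
Taking $y=Nx$ and using the third vertex, we get
$\gamma>|x|_P^2\ge|Nx|_P^2\ge|s|_{S_\theta}^2$.

\textit{Accurate gains.} Let $G\in\mathbb{R}^{2\times2}$ satisfy
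$G^TS_\theta G\preceq\lambda^2S_\theta$. For $\tau>1$, set
\[
K=\diag(G,0,0)-\tfrac{\theta}{2}e_4e_3^T,\quad
P=\diag(\tau^3S_\theta,\tau^2a_\theta,\tau).
\]
At the vertices $Z^{\theta'}$ and $[N\ 0]$, the matrix $F_Z^TPF_Z$ equals
\begin{gather*}
\diag\bigl(\tau^3G^TS_\theta G,\ \tau(\theta'-\theta/2)^2,\ 0\bigr),\\
\diag\bigl(\tau^2M^2a_\theta,\ \tau M^2,\ 0,\ 0\bigr),
\end{gather*}
respectively, and both are $\prec P$. Inequality \eqref{eq:lyap} holds block by
block. Since $M^2I\preceq S_\theta$,
\[
I+G^TG\preceq\tfrac{2}{M^2}S_\theta=(1-\lambda)S_\theta
\prec\tau^3(S_\theta-G^TS_\theta G),
\]
while $1+\theta/4+\tau\theta/4<\tau^2a_\theta$ and $1<\tau$. Letting
$\tau\downarrow1$ and comparing with the lower bound, we see that $K$ is accurate
whenever
\begin{equation}\label{eq:acc}
\tfrac32\bigl((x^{(3)})^2+(x^{(4)})^2\bigr)<\delta|s|^2 .
\end{equation}

\textit{The online model.} Let $\theta_k=1$ if $\lfloor k/T\rfloor$ is even, and
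$\theta_k=0$ otherwise. The plant uses $Z^{\theta_{k+1}}$ in the step from $k$ to
$k+1$. Prescribe $x_k^{(3)}=0$ unless $k\equiv-1\pmod T$. In the window at time
$k$, only the sample with index $T\lfloor k/T\rfloor-1$ distinguishes $Z^0$ from
$Z^1$, and it was generated by $Z^{\theta_k}$. The sequence \eqref{eq:witness}
with $i_4=3$ has the prescribed zeros. So Assumption~\ref{ass} holds, with
$Z_k=Z^{\theta_k}$.

\textit{The run.} Take
\[
G_k=\begin{cases}
\tfrac65\,e_2e_1^T,& k\equiv0\pmod{2T},\\
\lambda\, e_1e_2^T,& k\equiv T\pmod{2T},\\
\lambda I,&\text{otherwise}.
\end{cases}
\]
Then $G_k^TS_{\theta_k}G_k\preceq\lambda^2S_{\theta_k}$; in the first case this
reads $24/25\le\lambda^2$. The product of the $G_k$ over a period of length $2T$
is $\mu e_1e_1^T$, where $\mu=\frac65\lambda^{2T-1}>1$ by Bernoulli's inequality.

Fix $\eta>0$ with $6T\eta<\mu-1$ and $8\eta^2<\delta$. Start with $x_0^{(1)}>1$
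and $|x_0^{(4)}|\le\eta$. As long as \eqref{eq:acc} holds, apply the gain built
from $G_k$ and $\theta_k$, perturbed as in Section~\ref{sec:pe}, so that
$x_{k+1}$ lies within $\eta$ of
\[
\bigl(G_ks_k,\ 0,\ (\theta_{k+1}-\theta_k/2)\,x_k^{(3)}\bigr).
\]
Then $|x_k^{(3)}|\le\eta$ and $|x_k^{(4)}|\le2\eta$. Within a period, the errors
in $s$ accumulate to at most $3T\eta$. If the period starts with
$x^{(1)}=\sigma\ge1$, then $|s|$ at its later steps, and $x^{(1)}$ at the start
of the next period, are at least $\mu\sigma-3T\eta\ge\frac{1+\mu}{2}\sigma$.
Hence $|s_k|\ge1$, so \eqref{eq:acc} persists, and $|x_k|\to\infty$. As there are
no constraints, every positive multiple of this run is again a run of
$\delta$-solutions.
\end{proof}

\begin{remark}
In this family one may take $\bar K=0$ and $\bar P=\diag(5M^2,5M^2,4,2)$, which
gives $c=O(T)$ for fixed $\delta$. Thus, for $d=8$, the window threshold of
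Theorem~\ref{thm:main} has the right order in $c$ up to the logarithm. The
example uses the freedom to choose among nearly optimal gains, which~\cite{sfl}
does not restrict.
\end{remark}

\subsection{Failure of optimality}
\begin{prop}\label{prop:cost}
Let $n=m=2$ and $T\ge4$, with vertices $[\,0\ I\,]$ and $[\,5e_2e_1^T\ I\,]$, and
let the plant stay at the first vertex. Fix $\kappa<9$. For $\delta>0$ small
enough and $x_0$ close enough to $e_1$, on every run of $\delta$-solutions of
$\Psdp$ satisfying Assumption~\ref{ass}, both $\sum_{j\ge0}\ell_j$ and
$J(x_0,K_0,Z_0)$ exceed $\kappa$ times the cost of the admissible gain $K=0$.
Such runs exist with $x_0$ arbitrarily close to $e_1$.
\end{prop}
\begin{proof}
Existence follows from Section~\ref{sec:pe}, with no prescribed zeros. The gain
$K=0$ is feasible with $P=\diag(51,2)$, and its cost is $|x_0|^2$. The gain
$K=-2e_2e_1^T$ is feasible with $P=\diag(9\tau^2,\tau)$ for every $\tau>1$. So
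$\gamma_0^*\le9|x_0|^2$, and $\gamma_0\le9|x_0|^2/(1-\delta)$ by \eqref{eq:low}.
On the other hand, $P\succ I$ and contraction at the second vertex force
$|5x_0^{(1)}e_2+u_0|^2<\gamma_0$. Therefore
\[
|u_0|\ge5|x_0^{(1)}|-3|x_0|/\sqrt{1-\delta},
\]
and the right side tends to $2$ as $x_0\to e_1$ and $\delta\to0$. Since
$x_1=u_0$, both costs are at least $|x_0|^2+2|u_0|^2$.
\end{proof}

The proof of \textit{iii)} in~\cite{sfl} scales $P$ until
$|x_k|_P^2=J(x_k,K,Z_k)$. This is allowed in the design problem, but in the SDP
it can violate the matrix inequality \eqref{eq:lyap}.

\section{Conclusions}\label{sec:concl}
When every window identifies one model in the polytope, the analysis of the
controller of~\cite{sfl} reduces to a substitution, a one-step decrease and a
dimension count. These give recursive feasibility, local exponential stability
for long windows, and convergence with a cost bound once the model settles. For
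the SDP solved to a tolerance, stability for arbitrary windows and optimality
among all admissible gains are false. We have not determined whether $\Pdes$ is
stable for short windows, or whether long windows give convergence from every
feasible state in the presence of constraints.

\begin{thebibliography}{99}

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization,
optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3,
pp.~909--924, 2020.

\bibitem{informativity}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data
informativity: A new perspective on data-driven analysis and control,''
\emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp.~4753--4768, 2020.

\bibitem{finsler}
H.~J. van Waarde and M.~K. Camlibel, ``A matrix Finsler's lemma with applications
to data-driven control,'' in \emph{Proc. 60th IEEE Conf. Decision and Control},
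2021, pp.~5777--5782.

\bibitem{kothare}
M.~V. Kothare, V.~Balakrishnan, and M.~Morari, ``Robust constrained model
predictive control using linear matrix inequalities,'' \emph{Automatica},
vol.~32, no.~10, pp.~1361--1379, 1996.

\bibitem{nguyen}
H.~H. Nguyen, M.~Friedel, and R.~Findeisen, ``LMI-based data-driven robust model
predictive control,'' \emph{IFAC-PapersOnLine}, vol.~56, no.~2, pp.~4783--4788,
2023.

\bibitem{huliu}
K.~Hu and T.~Liu, ``Robust data-driven predictive control for linear time-varying
systems,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~910--915, 2024.

\bibitem{sfl}
I.~Sanchez, F.~Fele, and D.~Limon, ``An adaptive extension to robust data-driven
predictive control under parametric uncertainty,'' arXiv:2511.14319, 2025.

\bibitem{grune}
L.~Gr\"une and A.~Rantzer, ``On the infinite horizon performance of receding
horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9,
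pp.~2100--2111, 2008.

\bibitem{hespanha}
J.~P. Hespanha and A.~S. Morse, ``Stability of switched systems with average
dwell-time,'' in \emph{Proc. 38th IEEE Conf. Decision and Control}, 1999,
pp.~2655--2660.

\bibitem{rotulo}
M.~Rotulo, C.~De~Persis, and P.~Tesi, ``Online learning of data-driven
controllers for unknown switched linear systems,'' \emph{Automatica}, vol.~145,
2022; arXiv:2105.11523.

\bibitem{eising}
J.~Eising, S.~Liu, S.~Mart\'inez, and J.~Cort\'es, ``Using data informativity for
online stabilization of unknown switched linear systems,'' arXiv:2207.14767,
2022.

\bibitem{xie}
Y.~Xie, J.~Berberich, and F.~Allg\"ower, ``Adaptive data-driven min-max MPC for
linear time-varying systems,'' arXiv:2603.06536, 2026.

\end{thebibliography}

\end{document}
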